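# CONVEX TRAINING OF QUANTILE NETWORKS: A COMPLETE CLASSIFICATION OF LOSSES AND THE EXACT COST FOR DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous and monotone quantile network outputs a whole distribution together with its density, so any proper scoring rule could train it. The usual choice is the pinball loss at randomly sampled levels, which is convex in the output. We determine all alternatives that keep this convexity. Under mild regularity conditions, every proper loss that is convex in the predicted quantile function is a mixture of pinball losses, plus a multiple of the squared error of the mean, plus a term free of the prediction. We do not assume smoothness or weak continuity, so losses that depend on the predicted density are among the candidates. Two consequences follow. First, a sampling distribution that reacts to the current prediction destroys convexity or propriety. Second, convexity has an exact statistical cost. For a well-specified model with $2^D$ members and $\beta$-smooth densities, maximum likelihood has squared density error $O(D/n)$. The best worst-case error from minimizing a strictly proper convex loss is of order $(D/n)^{\beta/(\beta+1)}$, even if the sampling distribution is chosen after seeing the data.

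## 1 INTRODUCTION

Quantile regression (Koenker & Bassett, 1978) rests on two properties of the pinball loss. The loss is *proper*, meaning that the truth minimizes its expectation. It is also *convex* in the prediction. Linear models and last layers can therefore be fitted by convex optimization, and an average of predicted quantiles scores at least as well as its members do on average.

Recent networks predict the entire quantile function. CMQNet (Anonymous, 2026) adds the integral of a positive derivative network to a baseline. It minimizes the pinball loss at levels drawn from a distribution $\pi$, by default $\mathrm{Beta}(0.3,0.3)$, and reads off a density from the derivative. That paper leaves two questions open: whether the sampling scheme can be improved by making it adaptive, and whether the implied density is consistent.

Both are cases of a larger question. Once the network outputs a full distribution, every concave functional of that distribution generates a proper loss. *Which of these losses are convex in the network's output, and does any convex one learn densities as well as likelihood?* We answer both parts. Table 1 summarizes the statistical conclusion.

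**Table 1:** Worst-case squared density error of empirical risk minimization over well-specified models with at most $2^D$ members and $\beta$-smooth densities.

| Loss | Convex in the output | Density error |
|---|---|---|
| Negative log-likelihood | ✗ | $O(D/n)$ |
| Pinball, integrated against $\mathrm{Beta}(0.3,0.3)$ | ✓ | $\Theta((D/n)^{\beta/(\beta+1)})$ |
| Pinball, full-support $\pi$ chosen from the data | ✓ | $\Omega((D/n)^{\beta/(\beta+1)})$ |
| Any other strictly proper convex loss | ✓ | $\Omega((D/n)^{\beta/(\beta+1)})$ |

Our proof compares two ways of averaging distributions. Propriety concerns mixtures, whereas convexity concerns averages of quantile functions. Carrying a small mass across an empty interval is a small change of mixture weights, and carrying it part of the way is a quantile average. The two resulting constraints leave very little freedom.

Our contributions are as follows:

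- We classify all convex proper losses for continuous and monotone quantile functions (Theorem 1).
- We show that no such loss uses a sampling distribution that depends on the prediction (Corollary 1).
- We find the exact worst-case density rate of convex training. The CMQNet objective attains it, and no adaptive choice of $\pi$ improves it (Theorem 2).

## 2 BACKGROUND

### 2.1 Quantile Regression and Proper Losses

The pinball loss is $\rho_\tau(e)=e(\tau-\mathbb 1\{e<0\})$. Its integral over $\tau$ is half the continuous ranked probability score (CRPS), and weighted integrals give the quantile-weighted CRPS of Gneiting & Ranjan (2011). It is well known that these losses are proper and convex. Lichtendahl et al. (2013) study the benefits of averaging quantiles. Our subject is the converse.

Statistical theory for distributional regression starts from a given loss or family of losses. Examples are Shen et al. (2024), Madrid Padilla et al. (2025), Chai et al. (2026) and Kunkel et al. (2026). Zou & Yuan (2008) combine quantile levels to gain efficiency. Feng et al. (2024) find the most efficient convex loss for linear regression coefficients. Their question is close to ours in spirit, but the prediction there is a single number.

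### 2.2 Characterizations of Losses and the Convexity Constraint

Proper losses correspond to supergradients of concave entropies (Savage, 1971; Gneiting & Raftery, 2007). See Waghmare & Ziegel (2025) for a survey. A further axiom can isolate a subfamily, as locality isolates the logarithmic score (Bernardo, 1979).

Consistent losses for one quantile were characterized by Thomson (1979), and Ehm et al. (2016) give mixture representations for them. Fissler & Ziegel (2016) show that, under smoothness conditions, a consistent loss for finitely many quantiles is a sum over levels. Convexity has been studied for binary losses (Reid & Williamson, 2010) and for real-valued properties (Finocchiaro & Frongillo, 2018).

These are the closest results we know. Each of the quantile and convexity results fixes a finite-dimensional target. For the whole quantile function, additivity over levels fails, as the logarithmic score shows. We prove that convexity restores it, apart from the mean.

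## 3 METHODOLOGY

### 3.1 Problem Formulation

Let $\mathcal Q$ be the set of increasing bi-Lipschitz functions $q:[0,1]\to\mathbb R$. Each output of a CMQNet lies in $\mathcal Q$. Write $P_q$ for the law with quantile function $q$, and put $m_q=\int_0^1q$ and $I_q=(q(0),q(1))$.

A *loss* is a real function $S(q,y)$ defined for $q\in\mathcal Q$ and $y\in I_q$. Nothing is required outside $I_q$, where the logarithmic score is infinite. Write $S(q,P)=\int S(q,y)P(dy)$, and call $H(P_q)=S(q,P_q)$ the *entropy*.

**Definition 1** (Proper and convex losses). A loss is *proper* if $S(q,P_r)\ge H(P_r)$ whenever $I_r\subseteq I_q$. It is *strictly proper* if equality forces $q=r$. It is *convex* if

$$S((1-\lambda)q+\lambda r,y)\le(1-\lambda)S(q,y)+\lambda S(r,y),\qquad \lambda\in[0,1],\ y\in I_q\cap I_r. \tag{1}$$

A failure of (1) at $\lambda=1/2$ already creates a barrier in a linear model. Take two observations with response $y$, and predict $(1-\theta)q+\theta r$ at the first and $\theta q+(1-\theta)r$ at the second. The empirical risk is then larger at $\theta=1/2$ than at $\theta=0$ and $\theta=1$.

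**Assumption 1** (Regularity).

(i) For each $q$ and $T<\infty$, the map $(t,\tau)\mapsto S(q+t,q(\tau)+t)$ is Borel and bounded on $[-T,T]\times(0,1)$.

(ii) If $I_r\subseteq I_q$, then $H((1-\varepsilon)P_r+\varepsilon P_q)\to H(P_r)$ as $\varepsilon\downarrow0$.

The bound in (i) may depend on $q$. The logarithmic score satisfies both conditions.

### 3.2 Estimation with Convex Proper Losses

Call a nonnegative Borel measure $\pi$ on $(0,1)$ *admissible* if $\int\tau(1-\tau)\,\pi(d\tau)<\infty$. It may have atoms or infinite mass. For $c\ge0$ define

$$S_{\pi,c}(q,y)=\int\rho_\tau(y-q(\tau))\,\pi(d\tau)+c\,(y-m_q)^2. \tag{2}$$

**Theorem 1** (Classification). *Let $S$ be a convex proper loss satisfying Assumption 1. There are a unique admissible $\pi$, a unique $c\ge0$, and a locally bounded Borel function $b$ such that, for every $q\in\mathcal Q$,*

$$S(q,y)=S_{\pi,c}(q,y)+b(y)\qquad\text{for almost every }y\in I_q. \tag{3}$$

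*Conversely, every such $S_{\pi,c}+b$ is convex, proper and satisfies Assumption 1. It is strictly proper if and only if $\pi$ has full support.*

The same proof applies when $\mathcal Q$ is replaced by its piecewise linear members.

### 3.3 Design of the Sampling Distribution

By Theorem 1, $\pi$ and $c$ are the only design choices in convex training. One might try to send samples to the levels where the current prediction is steep, and add a correction term to restore propriety. This cannot preserve convexity.

**Corollary 1** (No prediction-dependent sampling). *Let $S(q,y)=\int\rho_\tau(y-q(\tau))\,\pi_q(d\tau)+A(q)$, where each $\pi_q$ is a probability measure on $(0,1)$ and $A$ is a real functional. If $S$ is convex, proper and satisfies Assumption 1, then $\pi_q$ does not depend on $q$.*

One may still choose $\pi$ from the covariates and the data, and hold it fixed during optimization. The next result covers that possibility.

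### 3.4 Theoretical Guarantees for the Implied Density

For an integer $\beta\ge0$, let $\mathcal Q_\beta$ consist of the $q\in C^{\beta+1}[0,1]$ with

$$q(0)=0,\qquad q(1)=1,\qquad \tfrac12\le q'\le2,\qquad \|(q-\mathrm{id})^{(\beta+1)}\|_\infty\le1.$$

For an integer $D\ge1$, a *model of size $D$* is a set $\mathcal F$ of at most $2^D$ measurable functions $h(x,\tau)$ with $h(x,\cdot)\in\mathcal Q_\beta$. We observe $n$ independent copies of $(X,Y)$, whose conditional quantile function $h^*$ belongs to $\mathcal F$. With $f_h$ the conditional density implied by $h$, put

$$\mathcal E(h)=E_X\int_0^1\{f_h(y\mid X)-f_{h^*}(y\mid X)\}^2\,dy.$$

**Theorem 2** (The cost of convexity).

*(a) For every model of size $D$, maximum likelihood satisfies $E\,\mathcal E(\hat h)\le CD/n$.*

*(b) Let $\pi$ be a probability measure with density at least $w>0$. For every model of size $D$, minimizing the pinball loss with any number $M\ge1$ of independently sampled levels per observation, or integrated against $\pi$, gives*

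$$E\,\mathcal E(\hat h)\le C_{\beta,w}\,(D/n)^{\beta/(\beta+1)}.$$

*(c) There are $c_\beta,N_\beta>0$ such that, whenever $n\ge N_\beta D$, some model of size $D$ and some law of $(X,Y)$ have the following property. Let $\hat h$ be any minimizer over $\mathcal F$ of*

$$\sum_{i=1}^nS_{\pi_{X_i},c_{X_i}}(h(X_i,\cdot),Y_i),$$

*where the admissible full-support measures $\pi_x$ and the constants $c_x\ge0$ may depend on $x$, on the true law and on the whole sample. Then*

$$E\,\mathcal E(\hat h)\ge c_\beta\,(D/n)^{\beta/(\beta+1)}.$$

By Theorem 1, part (c) applies to every strictly proper convex loss satisfying Assumption 1. For $\beta=0$ it shows that the implied density is not uniformly consistent, even over models with two members. Parts (a) and (b) use standard arguments, and they show that the gap is polynomial and its exponent exact. Proofs are in Sections 6 and 7.

## 4 EXAMPLES

**Familiar losses.** By (3), the excess risk $S(q,P_r)-H(P_r)$ of a convex proper loss is translation invariant. Under a dilation by $s$ it has the form $As+Bs^2$. This test rules out convexity for:

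- the logarithmic score and the scaled CRPS of Bolin & Wallin (2023), whose excess risks do not change with $s$;
- the quadratic density score, whose excess risk scales as $1/s$;
- the energy score with exponent in $(0,2)\setminus\{1\}$;
- the threshold-weighted CRPS with a continuous nonconstant weight.

**Sharpness of the formulation.** The loss $q(1)-q(0)$ is convex and proper in the sense of Definition 1, but is not of the form (3). Hence Assumption 1(ii) cannot be dropped. Adding $m_q^2\,\mathbb 1\{y=0\}$ to a loss preserves all hypotheses, so the exceptional null set in (3) is also needed.

## 5 CONCLUSION

Up to a squared-error term, level-weighted pinball losses exhaust convex proper training of quantile functions. The Beta sampling of CMQNet attains the best worst-case density exponent in this family. A proper loss whose minimizer matches likelihood must be nonconvex.

The results have two limits. Theorem 1 requires convexity and propriety on all of $\mathcal Q$, or on all its piecewise linear members. It does not classify losses tailored to one fixed grid or one fixed bound on the derivative. Theorem 2(c) is a worst-case statement about empirical minimizers, so particular architectures or post-processing steps may do better.

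## 6 APPENDIX A: THEORETICAL ANALYSIS

### 6.1 Setup and Notation

We identify a law with its left-continuous quantile function, and write $F_P$ for its distribution function and $m_P$ for its mean. Let $\mathcal P=\{P_q:q\in\mathcal Q\}$. The distance $W_1$ is the $L^1$ distance between quantile functions. The notation $S(P,\nu)$ extends linearly to signed measures $\nu$, and propriety reads

$$H(P')-H(P)\le S(P,P'-P). \tag{4}$$

**Definition 2** (Standard functionals). A functional $H$ is *standard* on an open interval $J$ if, for all $P\in\mathcal P$ with support in $J$,

$$H(P)=\int g(F_P(x))\,dx+\Psi(m_P)+\int b\,dP. \tag{5}$$

Here $g:[0,1]\to[0,\infty)$ is concave with $g(0)=g(1)=0$, the function $\Psi:J\to\mathbb R$ is concave, and $b$ is locally bounded and Borel.

Section 6.2 approximates the entropy of $S$ by entropies of losses that are also defined on discrete laws. Section 6.3 shows that those entropies are standard. Section 6.4 passes to the limit, using the next lemma, and recovers $S$.

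**Lemma 1** (Closure). *Let $H_j$ be standard on $J_j$, where $J_j\uparrow J$, and let $H_j\to H$ pointwise. Suppose that, for each compact $K\subset J$, the $H_j$ are eventually uniformly bounded on laws in $\mathcal P$ supported in $K$. Then $H$ is standard on $J$.*

*Proof.* Fix a nondegenerate compact interval $K$, with bound $C$. Testing on shrinking uniform laws gives $|b_j+\Psi_j|\le C$ almost everywhere on $K$. Hence, for $P$ supported in $K$,

$$\int g_j(F_P)\,dx+\Big\{\Psi_j(m_P)-\int\Psi_j\,dP\Big\}\le2C,$$

and both terms are nonnegative. The uniform law on $K$ bounds $\int_0^1g_j$, and concavity gives $\sup g_j\le2\int_0^1g_j$. Approximating laws on the two endpoints of $K$ shows that $\Psi_j$ is within $2C$ of its chord over $K$.

Transfer an affine function from $\Psi_j$ to $b_j$ so that $\Psi_j$ vanishes at two fixed points. Then $\Psi_j$ and $b_j$ are bounded in $L^\infty$ on each compact set. Along a subsequence, $g_j$ and $\Psi_j$ converge pointwise, and $b_j$ converges weak-$*$ on compact sets. Laws in $\mathcal P$ have densities, so (5) passes to the limit. □

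### 6.2 Basic Consequences of Convexity

Here $S$ is convex, proper and satisfies Assumption 1.

**Lemma 2** (Uniform bounds). *For each $R>0$ there is $C_R$ such that, for every $q$, we have $S(q,y)\ge-C_R$ for almost every $y\in I_q\cap[-R,R]$. Moreover $|H(P_q)|\le C_R$ whenever $I_q\subseteq[-R,R]$.*

*Proof.* Let $e_{x,s}(\tau)=x+s(2\tau-1)$. For $0<s\le1$ we have $e_{x,1}=\lambda e_{x,s}+(1-\lambda)e_{x,2}$ with $\lambda=1/(2-s)\ge1/2$. By convexity and Assumption 1(i),

$$S(e_{x,s},y)\ge\lambda^{-1}\{S(e_{x,1},y)-(1-\lambda)S(e_{x,2},y)\}\ge-C_R$$

for $|x|\le R$ and $|y-x|<s$. By propriety, the average of $S(q,\cdot)$ over any such interval $(x-s,x+s)\subseteq I_q$ is at least $-C_R$. Lebesgue differentiation gives the first claim, and hence the lower bound on $H$. For the upper bound, use $H(P_q)\le S(e_{0,R},P_q)$. □

Let $k$ be a $C^1$ probability density supported in $[-1,1]$, and set

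$$S^k(q,y)=\int k(t)\,S(q+t,y+t)\,dt.$$

This loss is convex and proper, with entropy $H^k(P_q)=\int k(t)H(P_{q+t})\,dt$. It satisfies Assumption 1, where part (ii) follows from Lemma 2 and dominated convergence.

**Lemma 3** (Uniform Lipschitz bound). *Fix $k$, $R$ and $\delta>0$. Consider all $q$ such that $I_q=(-R-2,R+2)$ and $P_q$ gives mass at least $\delta$ to each of $(-R-2,-R-1)$ and $(R+1,R+2)$. The functions $S^k(q,\cdot)$ are uniformly bounded and uniformly Lipschitz on $[-R,R]$.*

*Proof.* Put $C=C_{3R+5}$ and $G(w,z)=S(q+z-w,z)+C$ for $w\in I_q$ and $|z|\le R+1$. This function is convex, hence continuous, in $w$. Applying Lemma 2 to the rational translates of $q$ shows that $G(\cdot,z)\ge0$ for almost every $z$. The substitution $t=z-q(\tau)$ gives

$$\int_{|z|\le R+1}\int_0^1G(q(\tau),z)\,d\tau\,dz\le\int_{|t|\le2R+3}\{H(P_{q+t})+C\}\,dt\le(8R+12)C.$$

If $f\ge0$ is convex, $a<-R-1$ and $a'>R+1$, then $f(a)+f(a')$ bounds both $f$ and its Lipschitz constant on $[-R,R]$. Averaging over $a$ and $a'$, we see that

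$$B(z)=\delta^{-1}\int_0^1G(q(\tau),z)\,d\tau$$

bounds both quantities for $G(\cdot,z)$. The integral of $B$ is bounded independently of $q$. The claim now follows from $S^k(q,y)+C=\int k(z-y)G(y,z)\,dz$. □

**Definition 3** (Lipschitz losses). A *Lipschitz loss* on $I=[-R,R]$ is a function $S(P,y)$, defined for all laws $P$ on $I$ and all $y\in I$, that is proper and convex in the quantile function. In addition, one constant $L$ bounds $|S|$ and the Lipschitz constant of every $S(P,\cdot)$. No continuity in $P$ is required.

**Lemma 4** (Extension to all laws). *Fix $k$ and $R$. There are Lipschitz losses on $I$, indexed by $\delta\in(0,1)$, whose entropies $H_\delta$ are uniformly bounded and satisfy $H_\delta(P)\to H^k(P)$ as $\delta\downarrow0$, for every $P\in\mathcal P$ supported in $I$.*

*Proof.* In this proof write $S,H$ for $S^k,H^k$, and let $C$ be their constant $C_{R+2}$. Given any law $P$ on $I$ with quantile function $q$, let $q_n$ interpolate linearly the values

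$$q_n(0)=-R,\qquad q_n(1)=R,\qquad q_n(j/n)=(1-\tfrac1n)\,q(j/n)+\tfrac Rn(\tfrac{2j}n-1)\quad(0<j<n).$$

Then $q_n\in\mathcal Q$ depends affinely on $q$, and its law $P_n$ tends to $P$ in $W_1$. Let $T$ be uniform on $[-R-2,-R]\cup[R,R+2]$, and define

$$P^{(n)}=(1-\delta)P_n+\delta T,\qquad S_n(P,y)=(1-\delta)S(P^{(n)},y)+\delta S(P^{(n)},T).$$

The quantile function of $P^{(n)}$ is affine in $q$, so $S_n$ is convex. Lemma 2 gives

$$-C\le\delta S(P^{(n)},T)=H(P^{(n)})-(1-\delta)S(P^{(n)},P_n)\le2C.$$

With Lemma 3, this shows that $S_n(P,\cdot)$ is bounded and Lipschitz on $I$, uniformly in $n$ and $P$.

Let $S_\delta$ be the limit of $S_n$ along a fixed free ultrafilter. For each $P$ the convergence is uniform in $y$. Therefore $S_\delta(P',P)$ is the limit of $S_n(P',P_n)=S(P'^{(n)},P^{(n)})$. It follows that $S_\delta$ is a Lipschitz loss, with entropy $H_\delta(P)=\lim H(P^{(n)})\in[-C,C]$.

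Now let $P\in\mathcal P$. The Lipschitz bound and propriety give $S(P^{(n)},P_n)\ge H(P)-o(1)$. Hence $H_\delta(P)\ge(1-\delta)H(P)-\delta C$.

For the reverse bound, let $\widetilde P_\varepsilon=(1-\varepsilon)P+\varepsilon V$, with $V$ uniform on $(-R-2,R+2)$. We have $H(P^{(n)})\le S(\widetilde P_\varepsilon,P^{(n)})$. The function $S(\widetilde P_\varepsilon,\cdot)$ is bounded, and it is continuous on $I$ by Lemma 3. Thus

$$\limsup_{\delta\downarrow0}H_\delta(P)\le S(\widetilde P_\varepsilon,P)\le\frac{H(\widetilde P_\varepsilon)+\varepsilon C}{1-\varepsilon}.$$

Let $\varepsilon\downarrow0$ and use Assumption 1(ii). □

### 6.3 Structural Properties of Lipschitz Losses

**Proposition 1.** *The entropy of a Lipschitz loss on $I=[-R,R]$ is standard on $(-R,R)$.*

*Proof.* By (4), $H$ is concave under mixing and $L$-Lipschitz in $W_1$. Write $H'(P;\nu)$ for its one-sided directional derivative. This is positively homogeneous and superadditive in $\nu$.

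**Step 1: A canonical version of the loss.** Define $S^*(P,y)=\liminf_{P'\to P}S(P',y)$, where convergence is in $W_1$ and $P'=P$ is allowed. Then $S^*$ is $L$-Lipschitz in $y$. As a function of the quantile function, it is convex and lower semicontinuous. We claim that

$$S^*(P,y)=H(P)+H'(P;\delta_y-P). \tag{6}$$

By (4),

$$S(P',y)\ge H(P')+\varepsilon^{-1}\{H(P'+\varepsilon(\delta_y-P'))-H(P')\}.$$

Letting $P'\to P$ and then $\varepsilon\downarrow0$ gives "$\ge$" in (6). Conversely, put $P_\varepsilon=P+\varepsilon(\delta_y-P)$, so that

$$S(P_\varepsilon,y)=H(P_\varepsilon)+(1-\varepsilon)S(P_\varepsilon,\delta_y-P).$$

The number $S(P_\varepsilon,\delta_y-P)$ is a supergradient of the concave function $\varepsilon\mapsto H(P_\varepsilon)$. It therefore tends to the right derivative at zero, which proves (6).

Call a finitely supported $P$ *smooth* if $H$, restricted to the laws on $\operatorname{supp}P$, is differentiable at $P$. For each finite support, almost every weight vector is smooth. At a smooth $P$, the derivative $H'(P;\cdot)$ is linear on directions carried by $\operatorname{supp}P$. By superadditivity, it is additive on any sum in which one summand is such a direction. Thus (6) gives

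$$S^*(P,P)=H(P),\qquad H'(P;\delta_y-\delta_x)=S^*(P,y)-S^*(P,x) \tag{7}$$

for $x\in\operatorname{supp}P$ and $y\in I$.

**Step 2: Curvature in an empty interval does not depend on the law.** Fix $a<a'$ in $I$ and $y=\lambda a+(1-\lambda)a'$ with $0<\lambda<1$. We show that there is a number $\gamma(a,y,a')$ with the following property. For every finite set in which $a,a'$ are consecutive, and almost every law $P$ with that support,

$$\lambda S^*(P,a)+(1-\lambda)S^*(P,a')-S^*(P,y)=\gamma(a,y,a'). \tag{8}$$

Let $P$ be any finitely supported law with consecutive atoms $a,a'$. Put $\sigma=\delta_a-\delta_{a'}$ and $\sigma'=\delta_y-\delta_{a'}$. For small $\varepsilon>0$, the quantile function of $P+\varepsilon\sigma'$ is the average of those of $P+\varepsilon\sigma$ and $P$, with weights $\lambda$ and $1-\lambda$. Define

$$J_\varepsilon(P,z)=\lambda S(P+\varepsilon\sigma,z)+(1-\lambda)S(P,z)-S(P+\varepsilon\sigma',z),$$

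$$\Gamma_\varepsilon(P)=\lambda H(P+\varepsilon\sigma)+(1-\lambda)H(P)-H(P+\varepsilon\sigma').$$

Convexity gives $0\le J_\varepsilon\le2L$. Propriety gives

$$J_\varepsilon(P,P)\le S(P+\varepsilon\sigma,P)-H(P)\le2H(P+\varepsilon\sigma)-H(P)-H(P+2\varepsilon\sigma)=:d_\varepsilon(P),$$

where the second inequality is (4) for the pair $P+\varepsilon\sigma$, $P+2\varepsilon\sigma$. Increments of $H$ over a step $\varepsilon\sigma$ are at most $2L\varepsilon$ in size. Telescoping therefore gives

$$\int_{-r_0}^{r_0}d_\varepsilon(P+r\sigma)\,dr\le4L\varepsilon^2,$$

for $r_0$ smaller than the masses at $a$ and $a'$, and $\varepsilon$ small.

Take two such laws $P_0,P_1$, possibly with different supports, and put $P_{t,r}=(1-t)P_0+tP_1+r\sigma$. By (4), for almost every $t$,

$$\partial_t\Gamma_\varepsilon(P_{t,r})=J_\varepsilon(P_{t,r},P_{1,r})-J_\varepsilon(P_{t,r},P_{0,r}).$$

Both terms lie in $[0,2L]$. Their average with weights $t$ and $1-t$ is at most $d_\varepsilon(P_{t,r})$. Hence, for small $r_0$,

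$$\int_{-r_0}^{r_0}|\Gamma_\varepsilon(P_{1,r})-\Gamma_\varepsilon(P_{0,r})|\,dr\le\int_0^1\min\Big\{4Lr_0,\frac{4L\varepsilon^2}{\min(t,1-t)}\Big\}\,dt=O\Big(\varepsilon^2\log\frac1\varepsilon\Big).$$

Let $\Gamma(P)=\lim_{\varepsilon\downarrow0}\Gamma_\varepsilon(P)/\varepsilon=\lambda H'(P;\sigma)-H'(P;\sigma')$. Fatou's lemma gives $\Gamma(P_1+r\sigma)=\Gamma(P_0+r\sigma)$ for almost every small $r$.

Taking $P_1=P_0+r'\sigma$ and using Fubini's theorem shows that $r\mapsto\Gamma(P_0+r\sigma)$ is almost everywhere constant near zero. Taking a general $P_1$ shows that the constant does not depend on $P_0$. Call it $\gamma(a,y,a')$. Another application of Fubini's theorem, together with (7), proves (8).

**Step 3: The curvature comes from a single function.** Set $b(y)=-\gamma(-R,y,R)$ and $b(\pm R)=0$. Let $E_\tau=\tau\delta_{-R}+(1-\tau)\delta_R$. By (8), for each $y$ and almost every $\tau$, the number $S^*(E_\tau,y)-b(y)$ is the value at $y$ of the linear interpolant of $S^*(E_\tau,\pm R)$. In particular, $b$ is $2L$-Lipschitz.

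Fix $a<y<a'$. Let $\mathcal G$ be the full-measure set of $\tau$ for which $E_\tau$ is smooth and this interpolation identity holds at $a$, $y$ and $a'$. The derivative of a concave function is continuous on the set where it exists. Thus $\tau\mapsto S^*(E_\tau,z)$ is continuous on $\mathcal G$ for $z\in\{a,y,a'\}$.

A law with support $\{-R,a,a',R\}$ is a quantile average of at most three laws $E_{\tau_i}$, where the $\tau_i$ are its cumulative weights. Fix $\tau\in\mathcal G$. Choose such laws $P_j$ satisfying (8), with all $\tau_i$ in $\mathcal G$ and tending to $\tau$. Then $P_j\to E_\tau$. For $z\in\{a,y,a'\}$, convexity gives $\limsup S^*(P_j,z)\le S^*(E_\tau,z)$, and lower semicontinuity gives the matching lower bound. Passing to the limit in (8),

$$\gamma(a,y,a')=\lambda b(a)+(1-\lambda)b(a')-b(y).$$

Subtract $b$ from $S$ and enlarge $L$. From now on, the right side of (8) is zero.

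**Step 4: $H$ is concave under quantile averaging.** Fix positive weights $p=(p_0,\dots,p_{n+1})$ with sum one. Let $\mathcal C=\{x\in\mathbb R^n:-R<x_1<\dots<x_n<R\}$, and put $x_0=-R$ and $x_{n+1}=R$. Write $P_x=\sum_ip_i\delta_{x_i}$ and $H(x)=H(P_x)$.

Call $p$ *good* if, for every rational $x\in\mathcal C$, the law $P_x$ is smooth and (8) holds at all rational points between its consecutive atoms. Almost every $p$ is good. Fix a good $p$. The map $(x,y)\mapsto S^*(P_x,y)$ is jointly continuous, since it is convex in $x$ and uniformly Lipschitz in $y$. So the following facts extend from rational $x$ to all $x\in\mathcal C$:

- $S^*(P_x,\cdot)$ is affine on each $[x_i,x_{i+1}]$, with a slope $\alpha_i(x)\in[-L,L]$ that is continuous in $x$;
- $S^*(P_x,P_x)=H(x)$;
- $H(x+te_i)-H(x)\le p_i\{S^*(P_x,x_i+t)-S^*(P_x,x_i)\}$ whenever $x+te_i\in\mathcal C$.

Here $e_i$ is a coordinate vector, and the last fact follows from (7) and concavity under mixing. Applying it in both directions gives, for $t>0$,

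$$p_i\,\alpha_{i-1}(x+te_i)\le\frac{H(x+te_i)-H(x)}t\le p_i\,\alpha_i(x). \tag{9}$$

In particular, $\alpha_{i-1}\le\alpha_i$.

Consider a segment $x(s)=x+sv$, $0\le s\le1$, in $\mathcal C$, and put $\phi(s)=H(x(s))$. Define

$$\kappa(s)=\sum_{i=1}^np_i\max\{v_i\alpha_{i-1}(x(s)),\,v_i\alpha_i(x(s))\},\qquad\eta=4RL\max_ip_i.$$

We have $\sum_ip_i|v_i|(\alpha_i-\alpha_{i-1})\le\eta$. Moving one coordinate at a time and using (9), every limit point of the difference quotients of $\phi$ at $s$ lies in $[\kappa(s)-\eta,\kappa(s)]$.

Let $f(s,t)=S^*(P_{x(s)},P_{x(t)})$. This function is convex in $s$. When $t-s\ge0$ is small enough, uniformly along the segment, the first two facts give $f(s,t)=\phi(s)+(t-s)\kappa(s)$. For small $u>0$, the inequality $f(s-u,s+u)+f(s+u,s+u)\ge2f(s,s+u)$ therefore reads

$$\frac{\phi(s+u)-\phi(s)}u-2\kappa(s)\ \ge\ \frac{\phi(s)-\phi(s-u)}u-2\kappa(s-u).$$

For $s<s'<1$, iterate this inequality with $u=(s'-s)/N$ and let $N\to\infty$. We obtain $\kappa(s')\le\kappa(s)+\eta$. Thus $\phi'(s+\frac12)\le\phi'(s)+2\eta$ almost everywhere. Since $\phi$ is Lipschitz, integration gives

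$$\phi(0)+\phi(1)\le2\phi(\tfrac12)+\eta. \tag{10}$$

To reach general laws, split $[0,1]$ into consecutive intervals with lengths proportional to $p_1,\dots,p_n$. For any quantile function $q$ with values in $I$, let $\bar q$ be its vector of averages over these intervals. Put $A_pq=(1-\frac1n)\bar q+\frac1nx^\circ$, with $x^\circ\in\mathcal C$ fixed. The map $A_p$ is affine and takes values in $\mathcal C$. The mean of $P_{A_pq}$ depends only on $m_q$. Also $P_{A_pq}\to P_q$ in $W_1$ as $\max_ip_i\to0$. Passing to the limit in (10) along good weights shows that $q\mapsto H(q)$ is midpoint concave. By continuity it is concave.

**Step 5: $H$ is affine in directions that preserve the mean.** Fix a good $p$, and let $v^i=e_{i+1}/p_{i+1}-e_i/p_i$ for $1\le i<n$. Along $x+sv^i$, the barycenter of atoms $i$ and $i+1$ stays fixed. Let $P^\circ$ be obtained by merging these two atoms at their barycenter. Since $S^*$ is affine in $y$ between them,

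$$H(x+sv^i)=S^*(P_{x+sv^i},P^\circ).$$

The right side is convex in $s$, and the left side is concave by Step 4. So $H$ is affine on every segment parallel to $v^i$.

After mollification, the Hessian of $H$ is negative semidefinite and its quadratic form vanishes at $v^i$. It therefore annihilates $v^i$, so the slope of $H$ along $v^i$ is constant on $\mathcal C$. The $v^i$ span the directions that preserve the mean. Applying $A_p$ and passing to the limit gives

$$H(q_1)+H(q_2)=H(q_3)+H(q_4)\quad\text{if }q_1+q_2=q_3+q_4\text{ and }m_{q_1}=m_{q_3}. \tag{11}$$

**Step 6: The representation.** Put $\Psi(m)=H(\delta_m)$, which is concave by Step 4, and $\Lambda(q)=H(q)-\Psi(m_q)$. Then $\Lambda$ satisfies (11) and vanishes on constant functions. Let $q,r$ have means $m,m'$, and put $\bar m=(m+m')/2$. Apply (11) to the identities

$$q+m=\tfrac{q+m}2+\tfrac{q+m}2,\qquad \tfrac{q+m'}2+m=\bar m+\tfrac{q+m}2,\qquad \tfrac{q+r}2+\bar m=\tfrac{q+m'}2+\tfrac{r+m}2.$$

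The first two give $\Lambda(\frac{q+m'}2)=\frac12\Lambda(q)$, and symmetrically for $r$. The third then gives $\Lambda(\frac{q+r}2)=\frac12\Lambda(q)+\frac12\Lambda(r)$. Being continuous, $\Lambda$ is affine.

We conclude with the usual layer decomposition for such functionals (cf. Yaari, 1987). The quantile function of $P$ is the average, over $x$ uniform on $I$, of the quantile functions of $E_{F_P(x)}$. Hence

$$\Lambda(P)=\int_Ig(F_P(x))\,dx,\qquad g(\tau)=\frac{\Lambda(E_\tau)}{2R},\qquad g(0)=g(1)=0.$$

Finally, $H(\tau\delta_0+(1-\tau)\delta_u)=u\,g(\tau)+\Psi((1-\tau)u)$ is concave in $\tau$. Subtract $\Psi(0)$, divide by $u$ and let $u\downarrow0$. The second term becomes affine in $\tau$, so $g$ is concave. Restoring $b$ gives (5). □

### 6.4 Proof of the Classification

*Proof of Theorem 1.* **The entropy.** By Proposition 1 and Lemmas 4 and 1, $H^k$ is standard on every $(-R,R)$. By Lemmas 1 and 2, it is standard on $\mathbb R$.

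If $f$ is the density of $P_q$, then $H(P_{q+t})=\int S(q+t,y)f(y-t)\,dy$. This is continuous at $t=0$: the loss is bounded, it is convex in $t$ near zero for each $y\in I_q$, and translation is continuous in $L^1$. So $H^k\to H$ pointwise as the support of $k$ shrinks to zero. Lemmas 1 and 2 show that $H$ is standard on $\mathbb R$.

Let $P$ and $P'$ be uniform on $(0,1)$ and $(-1,1)$. By (5), $H((1-\varepsilon)P+\varepsilon P')\to H(P)+g(0+)$. Assumption 1(ii) gives $g(0+)=0$, and likewise $g(1-)=0$. With $\pi=-g''$ we therefore have

$$g(s)=\int\{\min(s,\tau)-s\tau\}\,\pi(d\tau). \tag{12}$$

Finiteness of $g(1/2)$ shows that $\pi$ is admissible. For any admissible $\pi$ and $g$ as in (12), Fubini's theorem gives

$$S_{\pi,0}(q,P_q)=\int g(F_{P_q})\,dx,\qquad\partial_yS_{\pi,0}(q,y)=-g'(F_{P_q}(y))\ \text{ a.e. on }I_q. \tag{13}$$

**The loss.** Fix $q$ such that $\Psi$ is differentiable at $m=m_q$, and put

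$$S_0(q,y)=S_{\pi,0}(q,y)+\Psi(m)+\Psi'(m)(y-m)+b(y).$$

Let $\nu$ be the difference of two uniform laws on compact subintervals of $I_q$. Then $P_q+t\nu\in\mathcal P$ for small $|t|$. By (5), (13) and integration by parts, $t\mapsto H(P_q+t\nu)$ has derivative $S_0(q,\nu)$ at zero. Using (4) with both signs of $t$ gives $S(q,\nu)=S_0(q,\nu)$. So $S(q,\cdot)-S_0(q,\cdot)$ is almost everywhere constant on $I_q$. The constant is zero, because both functions have $P_q$-integral $H(P_q)$.

**The mean term.** Fix $y_0\in\mathbb R$ and a large $A$. For $|s|<A-1$, let $q_s$ interpolate linearly the values

$$y_0-A+s,\qquad y_0-1,\qquad y_0+1,\qquad y_0+A+s$$

at the levels $0,\frac13,\frac23,1$. Its mean is $y_0+s/3$. For $|y-y_0|<1$, the sign of $y-q_s(\tau)$ does not depend on $s$, so $S_{\pi,0}(q_s,y)$ is affine in $s$.

Fix any three points at which $\Psi$ is differentiable. Since $y_0$ and $A$ are arbitrary, the function $m\mapsto\Psi(m)+\Psi'(m)(y-m)$ satisfies the convexity inequality at these points for almost every real $y$. Both sides of that inequality are affine in $y$, so their slopes agree. Thus $\Psi'$ is affine wherever it exists, and $\Psi(m)$ equals $-cm^2$ plus an affine function, with $c\ge0$. In particular, $\Psi$ is differentiable everywhere. Absorbing functions of $y$ into $b$ gives (3) for every $q$.

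**Uniqueness.** If $S_{\pi,c}-S_{\pi',c'}$ depends only on $y$, it is constant by translation invariance. Dilating $(q,y)$ shows that its terms of degrees one and two vanish separately. Hence $c=c'$, and (13) gives $\pi=\pi'$.

**The converse.** Each term of (2) is convex and proper. Assumption 1(i) follows from $\rho_\tau(y-q(\tau))\le\|q'\|_\infty\tau(1-\tau)$ for $y\in I_q$. Assumption 1(ii) follows from (13) and the continuity of (12).

If $\pi$ has full support, strict propriety follows because the quantiles of $P_r$ are unique and distinct members of $\mathcal Q$ differ on an interval. Otherwise, a small mean-zero perturbation of $q$ inside an interval of $\pi$-measure zero leaves the loss unchanged. □

*Proof of Corollary 1.* Differentiate (3) twice in $y$, in the sense of distributions. On $I_q$ this gives $q_\#\pi_q=q_\#\pi+\mu$, where $q_\#$ denotes push-forward and $\mu=2c\,dy+b''$. Thus $\mu$ is a signed Radon measure on $\mathbb R$ that does not depend on $q$. It follows that $\pi$ is finite and that $\mu(I_q)=1-\pi((0,1))$ for every $q$. A signed Radon measure giving the same mass to all bounded open intervals is zero. Hence $\pi_q=\pi$. □

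## 7 APPENDIX B: DENSITY ESTIMATION

### 7.1 Upper Bounds

*Proof of Theorem 2(a).* All densities are at most $2$, so the Hellinger affinity between the joint laws under $h$ and $h^*$ is at most $1-\mathcal E(h)/16$. Apply Markov's inequality to the square root of the likelihood ratio. The likelihood of $h$ is then at least that of $h^*$ with probability at most $e^{-n\mathcal E(h)/16}$. A union bound gives $P\{\mathcal E(\hat h)>s\}\le2^De^{-ns/16}$. Integrating this tail bound proves the claim. □

*Proof of Theorem 2(b).* Let $Z_h$ be the loss of $h$ minus that of $h^*$ at one observation, averaged over its sampled levels or integrated against $\pi$. Put $\Delta(h)=E_X\int(h-h^*)^2\,d\pi$.

The pinball loss is 1-Lipschitz, so $|Z_h|\le1$, and $EZ_h^2\le\Delta(h)$ by Jensen's inequality. The conditional excess loss at level $\tau$ is

$$\int_{h^*(x,\tau)}^{h(x,\tau)}\{F_{h^*}(y\mid x)-\tau\}\,dy.$$

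Since $f_{h^*}\ge1/2$ on $[0,1]$, we get $EZ_h\ge\Delta(h)/4$. By Bernstein's inequality, $h$ has empirical loss at most that of $h^*$ with probability at most $e^{-n\Delta(h)/40}$. As in part (a), $E\Delta(\hat h)\le CD/n$.

Fix $x$, and let $u=F_h(\cdot\mid x)-F_{h^*}(\cdot\mid x)$. We have $|u(h^*(x,\tau))|\le2|h(x,\tau)-h^*(x,\tau)|$, and so

$$\|u\|_2^2\le\frac8w\int(h-h^*)^2\,d\pi.$$

The inverses of members of $\mathcal Q_\beta$ have $C^{\beta+1}$ norms bounded in terms of $\beta$. The interpolation inequality

$$\|u'\|_2\le C_\beta\,\|u\|_2^{\beta/(\beta+1)}\,\|u\|_{W^{\beta+1,2}}^{1/(\beta+1)}$$

(Nirenberg, 1959) and Jensen's inequality give $E\,\mathcal E(\hat h)\le C_{\beta,w}\{E\Delta(\hat h)\}^{\beta/(\beta+1)}$. □

### 7.2 Lower Bound

We construct a wrong prediction that, with constant probability, does at least as well as the truth at every level simultaneously. This is an empirical form of forecast dominance (Ehm et al., 2016).

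*Proof of Theorem 2(c).* Let $X$ be uniform on $\{1,\dots,D\}$. Let $Y$ be uniform on $[0,1]$ and independent of $X$. Put $N=n/D\ge1$. Fix a smooth $\chi:[0,1]\to[0,1]$ that is positive exactly on $(\frac14,\frac34)$ and equals one on $[\frac13,\frac23]$. Define

$$q_1(\tau)=\tau+\eta\,\chi(\tau)(2+\sin\xi\tau),\qquad\eta=aN^{-1/2},\qquad\xi=N^{1/(2\beta+2)}.$$

The derivatives of $q_1-\mathrm{id}$ of order at most $\beta+1$ are bounded by $C_\beta a$. Hence $q_1\in\mathcal Q_\beta$ for a small constant $a=a_\beta>0$. Let $\mathcal F$ contain the $2^D$ functions that use either $\mathrm{id}$ or $q_1$ at each covariate value. The density $f_1$ of $P_{q_1}$ satisfies

$$\int_0^1(f_1-1)^2\,dy=\int_0^1\frac{(q_1'-1)^2}{q_1'}\,d\tau\ge\frac{\eta^2\xi^2}2\int_{1/3}^{2/3}\cos^2(\xi\tau)\,d\tau\ge c'_\beta N^{-\beta/(\beta+1)}. \tag{14}$$

Let $\hat F_x$ and $\bar Y_x$ be the empirical distribution function and mean of the responses with $X_i=x$. Let $A_x$ be the event that there is at least one such response and

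$$\hat F_x(t)<t-4\eta\quad\text{for all }t\in[\tfrac14,\tfrac34],\qquad\bar Y_x>\tfrac12+3\eta.$$

The number of these responses has mean $N$ and variance at most $N$. By Donsker's theorem, $\sqrt N(\hat F_x-\mathrm{id})$ converges in law to a Brownian bridge $B$ along any sequence with $N\to\infty$. Also $\bar Y_x-\frac12=-\int_0^1(\hat F_x-\mathrm{id})$. The event

$$\Big\{\sup_{[1/4,\,3/4]}B<-4a,\quad\int_0^1B<-3a\Big\}$$

is open and has positive probability. Hence $P(A_x)\ge p_\beta>0$ for $N\ge N_\beta$.

Suppose $A_x$ occurs, and let $\tau\in(\frac14,\frac34)$. Then $\tau<q_1(\tau)\le\min(\tau+3\eta,\frac34)$. As a function of the prediction $t$, the empirical pinball risk at level $\tau$ has right derivative $\hat F_x(t)-\tau$. This is negative on $[\tau,q_1(\tau)]$. So $q_1$ has strictly smaller empirical risk than the truth at every level in $(\frac14,\frac34)$, and equal risk at all other levels. Its squared error is also smaller, because $\frac12<m_{q_1}\le\frac12+3\eta<\bar Y_x$.

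On $A_x$, therefore, $q_1$ strictly beats $\mathrm{id}$ for all admissible full-support $\pi_x$ and all $c_x\ge0$ at once. The objective separates over covariate values, so every minimizer uses $q_1$ at $x$. By (14),

$$\mathcal E(\hat h)\ge c'_\beta N^{-\beta/(\beta+1)}\,\frac1D\sum_{x=1}^D\mathbb 1_{A_x}.$$

Taking expectations completes the proof. □
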